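# Linear-Time Projection onto the $\ell_{1,\infty}$ Ball in Sublinear Memory; Optimal Order of the Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known exact algorithm for projecting an $n\times m$ matrix onto the $\ell_{1,\infty}$ ball takes $O(nm)$ real operations and $O(nm)$ working memory. We show that linear time is compatible with much less memory. For every fixed $\delta\in(0,1)$, a deterministic algorithm projects an integer matrix exactly in worst-case time $O(nm)$ on a word RAM, with $O(mn^\delta)$ words and $O(1/\delta^2)$ read-only passes. For real entries, the same memory and passes suffice with time $O(nm\log\log n)$. The time is again $O(nm)$ given random access and two bits per entry. We also prove that the number of passes has the optimal order: with memory $O(mn^\delta)$, even a randomized algorithm of unlimited running time needs $\Omega(1/\delta^2)$ passes. The memory needed by $p$ passes is therefore $mn^{\Theta(1/\sqrt p)}$.

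## I. Introduction

Memory limits the training of large models as much as arithmetic does, and structured sparsity is one way to reduce both. A constraint on the $\ell_{1,\infty}$ norm of a weight matrix removes entire columns. Projected gradient methods enforce it by a projection at every step, so this projection should be fast and should not need a second copy of the matrix.

Quattoni et al. [1] computed it by sorting, in time $O(nm\log(nm))$. Active-set and Newton methods followed [2], [3]. Perez, Condat and Barlaud [4] used heaps to obtain $O(nm+J\log(nm))$, where $J\le nm$ is small for sparse outputs. Recently, Condat [5] reached $O(nm)$ real operations by a two-level prune-and-search. His algorithm partitions a working copy of the matrix during $O(\log(nm))$ rounds and uses $O(nm)$ memory.

The order of the running time is thus settled. In this paper, we keep the linear time, reduce the memory, and determine how many times the matrix must then be read. The models of computation are specified in Section II.

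**Theorem 1.** *Fix an integer $q\ge6$ and let $\mathcal M=mn^{2/(q-3)}\log^3n$. The projection onto the $\ell_{1,\infty}$ ball can be computed exactly and deterministically with the following worst-case resources.*

| | Entries | Time | Working memory | Read-only access |
|---|---|---|---|---|
| (a) | integer | $O(nm)$ | $O(\mathcal M)$ words | at most $q^2$ passes |
| (b) | real | $O(nm\log\log n)$ | $O(\mathcal M)$ words | at most $q^2$ passes |
| (c) | real | $O(nm)$ | $O(\mathcal M)$ words and $2nm$ bits | random access |

Part (a) includes the cost of exact rational arithmetic. Part (c) improves on [5] in the same model.

**Theorem 2.** *For every integer $q\ge1$ there is $c_q>0$ such that the following holds for all sufficiently large $n$ and all $m\ge4q+2$. Suppose that a randomized algorithm makes at most $q^2$ passes in row-major order. Suppose that, on all integer inputs with $O(q^2\log(nm))$ bits per number, it returns entry $(1,1)$ of the projection within additive error $1$, with probability at least $2/3$. Then it uses at least $c_q\,mn^{1/(4q)}$ bits of memory.*

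For words of logarithmic length and $4\lceil\sqrt p\rceil+2\le m\le n^{O(1)}$, the two theorems show that the optimal memory for a fixed number $p$ of passes is $mn^{\Theta(1/\sqrt p)}$. For selection, the corresponding exponent is $1/p$ [6]. The square root reflects the two nested searches of [5], which cannot be merged into one.

## II. $\ell_{1,\infty}$ ball, breakpoints, and Projection

### A. Definitions

For $Y\in\mathbb R^{n\times m}$, let $\|Y\|_{1,\infty}=\sum_{j=1}^m\max_i|Y_{i,j}|$. We write $P(Y)$ for the projection of $Y$, in Frobenius norm, onto $\{X:\|X\|_{1,\infty}\le C\}$. Signs can be removed on reading and restored on writing, and one pass detects the trivial cases. We therefore assume $Y\ge0$ and $0<C<\|Y\|_{1,\infty}$. Adding zero rows, we also assume $n\ge4$. We put $N=nm$, and logarithms are in base 2.

The input is read-only and the output is write-only. A *pass* presents every entry once, with its indices. Our algorithm allows any order.

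In the *real model*, a word holds either a real number, with unit-cost arithmetic and comparisons, or $O(\log N)$ bits.

The *integer model* is the standard word RAM with multiplication and any word length $w\ge\log N$. The entries and $C$ are one-word integers, which covers fixed-point data. The threshold $\theta$ defined below may then be a long fraction, so it is written once. Every output entry is given as an integer or as $\pm(S_j-\theta)/k_j$, with explicit integers $S_j,k_j$.

### B. Properties

For $x,t\ge0$, define
$$
g_j(x)=\sum_i(Y_{i,j}-x)_+,\qquad \mu_j(t)=\min\{x\ge0:g_j(x)\le t\},\qquad \Phi(t)=\sum_j\mu_j(t).
$$

**Lemma 1** ([1]; see [5, Lemma 1 and Proposition 1]). *The function $\Phi$ is continuous, nonincreasing, and strictly decreasing where it is positive. There is a unique $\theta$ with $\Phi(\theta)=C$, and $P(Y)_{i,j}=\min(Y_{i,j},\mu_j(\theta))$.*

The *tag* of $x$ in column $j$ is the pair $(k,S)$ formed by the number and the sum of the entries that are at least $x$. It gives $g_j(x)=S-kx$. The *breakpoint* of a positive entry is $g_j(Y_{i,j})$.

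Given a bracket $\theta^-\le\theta<\theta^+$, a positive entry is *live* if its breakpoint lies in $(\theta^-,\theta^+)$. Since $g_j$ is strictly decreasing on $[0,\max_iY_{i,j}]$, the live entries are exactly those in the *window*
$$
\mu_j(\theta^+)<Y_{i,j}<\mu_j(\theta^-). \tag{1}
$$
They can therefore be recognized in constant time without being stored.

### C. Relation with the $\ell_{\infty,1}$ norm

By Moreau's identity, the proximity operator of $X\mapsto C\max_j\sum_i|X_{i,j}|$ sends $Y$ to $Y-P(Y)$ [2]. Both theorems apply to this operator as well.

## III. Projection algorithms

### A. Algorithmic mechanisms

Let $\lambda(s)=\log(2s)$ in the real model and $\lambda(s)=1+\log s/\log w$ in the integer model. One can sort $s$ keys in time $O(s\lambda(s))$ and space $O(s)$, and then locate a query among them in time $O(\lambda(s))$. For integers, this follows from the deterministic linear-space structure of Pătraşcu and Thorup [7], which supports insertion, rank and selection in time $O(\lambda(s))$.

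Consider values of total weight $\nu>0$. Their *$s$-quantiles* are, for $i=1,\dots,s$, the smallest value at which the cumulative weight reaches $i\nu/s$. An open interval containing no $s$-quantile has weight less than $\nu/s$. Each quantile can be found in linear time by weighted selection [8].

A *cell* of a column is an open interval for whose upper end the tag is known. The next procedure is the buffer-halving summary of Munro and Paterson [6], with growing buffers in the spirit of Frederickson [9].

**Proposition 1 (Split$(\rho)$).** *Let $2\le\rho=O(n)$. Suppose that at most $\rho$ disjoint cells of a column contain $\nu$ entries in total. In two passes, one can choose at most $2\rho$ of these entries, called splitters, so that every open interval without a splitter contains at most $\nu/\rho$ of the $\nu$ entries. One also obtains the tag and multiplicity of each splitter, and the number of entries in each resulting subcell.*

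*The memory is $O(\rho\log^3n)$. Apart from recognizing the $\nu$ entries, the time is $O(\nu\lambda(\rho)+\rho\log^4n)$.*

*Proof.* Buffer $i\ge0$ has capacity $s_i=4\rho(i+1)^2$ and holds items of weight $2^i$. Entries arrive in buffer $0$. A full buffer is sorted, every second item is sent to the next buffer, and the others are discarded.

This operation preserves the total weight and changes the weight of any interval by at most $2^i$. It occurs at most $\nu/(2^is_i)$ times in buffer $i$. The total error on an interval is thus at most $\nu\sum_i1/s_i<\nu/(2\rho)$. The $2\rho$-quantiles of the surviving items are therefore valid splitters.

There are $O(\log n)$ buffers, which gives the memory bound. Sorting full buffers costs $O(\sum_i\nu2^{-i}\lambda(s_i))=O(\nu\lambda(\rho))$, and sorting the survivors costs $O(\rho\log^4n)$. The second pass accumulates the number and sum of the entries in each subcell and at each splitter. Suffix sums within each cell give the tags. ∎

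Splitters subdivide individual columns. The next step turns them into a subdivision of the bracket. It extends the weighted median of pivots used in [5].

**Proposition 2.** *Suppose that $\nu$ entries are live, and apply Split$(2r)$ to every window. In additional time $O(mr^2)$, one can choose at most $2r$ test points among the breakpoints of live entries, so that every open interval without a test point contains the breakpoints of at most $\nu/r$ live entries.*

*Proof.* Charge each live entry to the smallest splitter of its column that is at least as large, if there is one. Give the breakpoint of each splitter a weight equal to its charge. Take the $2r$-quantiles of these weighted breakpoints, over all columns.

Let $I$ be an open interval without a test point. The splitters with breakpoint in $I$ have total charge at most $\nu/(2r)$. In column $j$, the live entries with breakpoint in $I$ are those in some open interval of values. Those not charged to a splitter of that interval lie above all its splitters. They number at most $\nu_j/(2r)$, where $\nu_j$ counts the live entries of the column. Summing over $j$ proves the claim. ∎

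In the integer model, the sum $\Phi(t)$ need not fit in a constant number of words. We use the following observation.

**Lemma 2.** *Consider $O(m)$ fractions with numerators of $O(1)$ words and denominators in $\{1,\dots,n\}$. They can be grouped by denominator in time $O(\log n)$ per fraction. Their exact sum can then be computed in time $O(\min(m,n)^{1.6})$ and space $O(m)$.*

*Proof.* Group the fractions in a balanced search tree. This leaves $z=O(\min(m,n))$ fractions of $O(1)$ words each. Add them along a balanced binary tree, without reduction, using Karatsuba multiplication. The time is $O(z^{\log3})$ and the space is $O(z)$. ∎

### B. Proposed Projection Algorithm

Let $r=\lceil n^{1/(q-3)}\rceil=O(n^{1/3})$. The algorithm takes a schedule of integers
$$
2\le r_1\le\dots\le r_K\le r,\qquad R_l=r_1\cdots r_l,\qquad R_0=1,\qquad R_K\ge n.
$$
It stores the bracket, the column sums $g_j(0)$, the windows (1), and the tags of their upper ends. A column with $g_j(0)\le\theta^-$ is zero in the projection and is dropped.

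**Algorithm 1: Projection by nested passes**

1. In one pass, compute the sum, the maximum and the tag of the maximum of every column. Set $\theta^-=0$ and $\theta^+=\max_jg_j(0)$.
2. For $k=1,\dots,K$, as long as some entry is live:
   - (i) Choose at most $2r_k$ test points by Proposition 2.
   - (ii) For each test point $t$ and column $j$, set $\mu_j(t)=0$ if $t\ge g_j(0)$. Otherwise, assign the window of column $j$ to $(t,j)$. Call an entry *active* if it lies in an assigned cell.
   - (iii) For $l=k,\dots,K$, apply Split$(2r_kr_l)$ to the assigned cells, in all columns simultaneously. Reassign to each $(t,j)$ the subcell $(u,v)$ with $u<\mu_j(t)\le v$.
   - (iv) In one pass, store the active entries. Compute the remaining values $\mu_j(t)$ and their tags.
   - (v) Compare every $\Phi(t)$ with $C$. Keep the part of the bracket, cut at the test points, that contains $\theta$.
3. In one pass, store the live entries. Solve $\Phi(\theta)=C$ as described below.
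4. In one pass, write the projection.

**Proposition 3.** *Algorithm 1 is exact. It makes at most $K^2+4K+3$ passes and uses $O(mr^2\log^3n)$ words. At most $N/R_{k-1}$ entries are live in round $k$, and at most $N/R_{l-1}$ entries are active at the start of inner step $l$.*

*Proof.* The bound on live entries follows by induction from Proposition 2.

In (ii), $t<g_j(0)$ and $\theta^-<t<\theta^+$ imply $\mu_j(\theta^+)<\mu_j(t)\le\mu_j(\theta^-)$. The reassignment in (iii) needs only the tags of the splitters, because $\mu_j(t)\le x$ if and only if $g_j(x)\le t$. Assigned cells of a column are equal or disjoint, and there are at most $2r_k$ of them. After step $l$, each contains at most a fraction $1/(2r_kr_l)$ of the previously active entries of its column. The number of active entries is therefore divided by at least $r_l$.

It follows that steps (iv) and 3 store at most $N/R_K\le m$ entries. We sort these within each column and compute their tags. In (iv), let $x$ be the smallest point with $g_j(x)\le t$ among the stored entries and the upper end of the assigned cell. No entry lies in $[\mu_j(t),x)$. Hence the tag $(a,S)$ of $x$ is also that of $\mu_j(t)$, and $\mu_j(t)=(S-t)/a$. This supplies the data for the next round.

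For step 3, let $(a,S)$ be the tag of $\mu_j(\theta^-)$. Let $\beta_{a+1}\le\dots\le\beta_{a'}$ be the breakpoints of the live entries of column $j$. On the bracket,
$$
\mu_j(t)=\frac{S-t}{a}+\sum_{i=a+1}^{a'}\Big(\frac1{i-1}-\frac1i\Big)(t-\beta_i)_++\frac{(t-g_j(0))_+}{a'}.
$$
Indeed, both sides agree at $\theta^-$ and have the same slopes. So $\Phi$ is an affine function plus at most $2m$ explicit hinges.

We finish by the classical median search [10]. Evaluate $\Phi$ at the median of the hinge positions inside the bracket, and shrink the bracket. Absorb the hinges at or below $\theta^-$ into the affine part, and discard those at or above $\theta^+$. Each step at least halves their number.

When none remains, let $\mathcal A=\{j:g_j(0)>\theta^-\}$, and let $(k_j,S_j)$ be the tag of $\mu_j(\theta^-)$. Then
$$
\theta=\frac{\sum_{j\in\mathcal A}S_j/k_j-C}{\sum_{j\in\mathcal A}1/k_j}.
$$
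By Lemma 1, the columns outside $\mathcal A$ vanish. In the others, an entry becomes $(S_j-\theta)/k_j$ if $k_jY_{i,j}\ge S_j-\theta^-$, and is unchanged otherwise.

Round $k$ makes $2(K-k+1)+3$ passes. Together with the other three passes, this gives $K^2+4K+3$. The memory bound follows from Proposition 1 and Lemma 2. ∎

### C. Implementation

*Proof of Theorem 1.* We first bound the work done between passes. Summaries, tags, test points and reassignments cost $O(mr^2\log^4n)$ per pass.

In the integer model, all test points and hinge positions are integers of $O(1)$ words. By Lemma 2, step (v) costs $O(rmn^{0.6})$. In step 3 we keep the affine part grouped by denominator, so the whole median search costs
$$
O\big(m\log n+\min(m,n)^{1.6}\log(2m)\big)=O(mn^{0.7}),
$$
because $\min(m,n)^{1.6}\le m^{0.9}n^{0.7}$. These steps are no more expensive in the real model. As $r=O(n^{1/3})$, all this work totals $O(K^2mn^{0.95})$. It remains to choose the schedule so that the passes are cheap.

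- **From $O(nm)$ words to $O(\mathcal M)$ words.** Take $K=q-2$, $r_1=\min(r,\lceil\log n\rceil)$, and $r_2=\dots=r_K=r$. Then $R_K\ge n$, and there are at most $q^2-1$ passes. Every entry is first tested against (1), and only live entries are searched among the $O(r_k)$ assigned cells. By Propositions 1 and 3, and since $\lambda(2r_kr_l)=O(\lambda(r_l))$, a pass costs
$$
O\Big(N\max_l\frac{\lambda(r_l)}{R_{l-1}}\Big)=O(N\lambda(r_1)).
$$
Here we used $\lambda(r)=O(r_1)$. In the real model, $\lambda(r_1)=O(\log\log n)$, which proves (b).

- **From $O(nm\log\log n)$ to $O(nm)$ for integers.** Since $w\ge\log n$, we have $\lambda(r_1)=O(1)$. This proves (a).

- **From $O(nm\log\log n)$ to $O(nm)$ for reals.** Mark the live and the active entries in two bit arrays, a device used for selection in [11]. The next set bit of a word is found in constant time [7, Section 2]. The marked entries can thus be listed in time $O(N/\log N)$ plus their number. Marks are updated by one more such scan after each step.

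  Take $r_1=2$ and $r_{l+1}=\min(r,2^{r_l})$, so that $K=O(q+\log^*n)$ suffices. For $l\ge2$, we have $\lambda(r_l)\le1+r_{l-1}$ and $R_{l-1}\ge2^{l-2}r_{l-1}$. The scans therefore cost
$$
O\Big(\frac{K^2N}{\log N}+\sum_{k\le l\le K}\frac{N\lambda(r_l)}{R_{l-1}}\Big)=O\Big(N+N\sum_ll2^{-l}\Big)=O(N).
$$
This proves (c). ∎

## IV. Lower bound on the number of passes

We encode a nested communication problem in the projection. It has $2q$ levels, and crossing a level takes more than $q$ messages.

Throughout this section and the Appendix, $q$ is fixed and $n\to\infty$. Put
$$
L=2q,\qquad h=2q+1,\qquad M=\Big\lfloor\frac m{2L+2}\Big\rfloor.
$$
Let $b$ be the largest odd integer with $12(2b)^{4q}\le n$. Then $bM=\Theta(mn^{1/(4q)})$. Let $V$ be the set of the $b$ consecutive integers centered at $0$, and let $D=V-V$.

### A. Nested pointer chasing

The nodes of a *tree* $T$ are the words over $V$ of length at most $h$. Every internal node carries a pointer in $V$. Every leaf $z$ carries two labels $\alpha(z),\beta(z)\in V$. Following the pointers from the root leads to a leaf $z^*$, and we set
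$$
\operatorname{val}(T)=\alpha(z^*)-\beta(z^*).
$$

Write $T=(A,B)$. Alice's half $A$ contains the pointers at even depth and the labels $\alpha$. Bob's half $B$ contains the rest.

Let $\mathcal U$ be the uniform law on trees, and let $\mathcal N$ be $\mathcal U$ conditioned on value $0$. Under $\mathcal N$, each half is uniform and independent of the pointers of the other half, and $I(A;B)=\log b$. The law $\mathcal N$ is a tree version of the pointer-chasing source of Bafna et al. [12].

An *instance* has a tree $T_{c,j}$ for each level $\ell\in\{1,\dots,L\}$, each word $c\in D^{\ell-1}$ and each $j\in\{1,\dots,M\}$. It is drawn as follows, starting from the empty word $c_0$.

- At level $\ell$, choose $J_\ell$ uniformly and put $e_\ell=(c_{\ell-1},J_\ell)$.
- Draw $T_{e_\ell}$ from $\mathcal U$ and the other trees of the level from $\mathcal N$, independently.
- Put $d_\ell=\operatorname{val}(T_{e_\ell})$ and $c_\ell=(c_{\ell-1},d_\ell)$.

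In particular,
$$
\sum_{j=1}^M\operatorname{val}(T_{c_{\ell-1},j})=d_\ell. \tag{2}
$$

**Proposition 4.** *Consider a deterministic protocol with $Lq$ messages of $S=o(bM)$ bits each. Any function of its transcript equals $d_L$ with probability $o(1)$.*

### B. Reduction to the projection

**Proposition 5.** *Without communication, Alice and Bob can turn an instance into an integer matrix $Y\in\mathbb Z^{n\times m}$, with Alice producing the first $\lfloor n/2\rfloor$ rows and Bob the others. There is an integer radius, independent of the instance, for which any number within $1$ of $P(Y)_{1,1}$ determines $c_L$. The entries and the radius have $O(q^2\log(nm))$ bits.*

Both propositions are proved in the Appendix.

*Proof of Theorem 2.* Otherwise, along some sequence with $n\to\infty$ and $m\ge4q+2$, there are algorithms with $S=o(bM)$ bits of memory. Run them on the random matrix of Proposition 5. By averaging, their random bits can be fixed so that the success probability remains at least $2/3$.

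The players simulate a pass by sending the memory state after each half of the matrix. This takes $2q^2=Lq$ messages. The last one determines the answer, and hence $d_L$, with probability at least $2/3$. This contradicts Proposition 4. ∎

## V. Conclusion and Perspectives

Exact projection onto the $\ell_{1,\infty}$ ball in linear time does not require a working copy of the matrix. With memory $O(mn^\delta)$, the necessary and sufficient number of passes is $\Theta(1/\delta^2)$.

Two gaps remain. The memory exponent for $q^2$ passes is only located between $1/(4q)$ and $2/(q-3)$. For real entries, our linear-time version needs random access and two bits per entry. The results are worst-case bounds, and we have not evaluated the algorithm experimentally.

## Appendix

### A. Proof of Proposition 4

The proof combines round elimination [13], [14], truncation of likelihood ratios [15], and the direct-sum and cut-and-paste arguments of [16]. Related compositions of pointer chasing appear in [12], [17], [18].

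Write $\Delta$ for total variation distance. Two laws are *close* if their distance is $o(1)$. Two variables are *nearly independent* if their joint law is close to the product of its marginals. This property survives replacing the joint law by a close one. Every induction below has a bounded number of steps.

We use the standard rectangle property. Let $Z$ consist of the public coin and the transcript of a protocol, which may also use private coins. Its law $\mathsf P_{A,B}$ on input $(A,B)$ factors as $\mathsf P_{A,B}(z)=f(A,z)f'(B,z)$. In particular, the law of a message, given the inputs and the public past, depends only on the sender's input and that past.

Moreover, the affinity $\mathrm{Af}(\mathsf P,\mathsf Q)=\sum_z\sqrt{\mathsf P(z)\mathsf Q(z)}$ is the same for $(\mathsf P_{A,B},\mathsf P_{A',B'})$ and for $(\mathsf P_{A,B'},\mathsf P_{A',B})$. Since $1-\mathrm{Af}\le\Delta\le\sqrt{2(1-\mathrm{Af})}$,
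$$
\Delta(\mathsf P_{A,B'},\mathsf P_{A',B})\le\sqrt{2\Delta(\mathsf P_{A,B},\mathsf P_{A',B'})}. \tag{3}
$$

**Lemma 3.** *Let $T=(A,B)\sim\mathcal N$ have any depth at least $1$.*

*(a) If a variable $Z$ satisfies $I(A;Z\mid B)+I(B;Z\mid A)=o(1)$, then $Z$ is nearly independent of $T$.*

*(b) Let $Z$ be the public coin and transcript of a protocol, with law $\mathsf Q$ under $\mathcal N$. If $Z$ is nearly independent of $T$, then under $\mathcal U$ the law of $(Z,T)$ is close to $\mathsf Q\otimes\mathcal U$.*

*Proof.* We couple four halves $A,B,A',B'$. Draw all their pointers independently and uniformly. Let $z_1,z_2,z_3$ be the leaves reached by $(A,B)$, $(A',B)$ and $(A',B')$. Draw the labels $\alpha,\beta,\alpha',\beta'$ in this order, uniformly subject to
$$
\beta(z_1)=\alpha(z_1),\qquad\alpha'(z_2)=\beta(z_2),\qquad\beta'(z_3)=\alpha'(z_3).
$$
Each of the three pairs has law $\mathcal N$. Given pointers with $z_1\ne z_2$, both $(\alpha,\alpha')$ and $(\alpha,\beta')$ are uniform. Alice owns the root, so $\Pr(z_1=z_2)\le1/b$. Hence $(A,A')$ and $(A,B')$ are each within $1/b$ of uniform.

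(a) Let $\mathsf P_{A,B}$, $\mathsf P_A$ and $\mathsf P_B$ be the conditional laws of $Z$, and let $\mathsf Q$ be its law. By Pinsker's inequality, $\mathsf P_{A,B}$ has expected distance $o(1)$ from both $\mathsf P_A$ and $\mathsf P_B$. The coupling gives $\mathbb E\Delta(\mathsf P_A,\mathsf P_{A'})=o(1)$. This remains true for independent $A,A'$, so convexity gives $\mathbb E\Delta(\mathsf P_A,\mathsf Q)=o(1)$. The claim follows.

(b) The laws $\mathsf P_{A,B}$, $\mathsf P_{A',B}$ and $\mathsf P_{A',B'}$ have expected distance $o(1)$ from $\mathsf Q$. By (3), so does $\mathsf P_{A,B'}$. The law of $(A,B')$ is close to $\mathcal U$. ∎

**Lemma 4.** *Consider a protocol on a tree $T$ of depth $h=2q+1$, with public coin $R$. Its transcript $\Pi$ consists of a prefix $\Pi_0$ followed by $q$ messages $\Pi_1,\dots,\Pi_q$. Suppose that, under $\mathcal N$,*

1. *$(R,\Pi_0)$ is nearly independent of $T$;*
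2. *$I_0:=I(T;\Pi\mid R)=o(b)$.*

*Then the law of $(R,\Pi,z^*,\alpha(z^*),\beta(z^*))$ under $\mathcal U$ is close to the product of the law of $(R,\Pi,z^*)$ under $\mathcal N$ and the uniform law on $V^2$.*

*Proof.* Let $u_i$ be the node reached at depth $2i$, and let $T_i=(A_i,B_i)$ be its subtree. Under either law, $T_i$ has the corresponding law of depth $h-2i$ and is independent of $u_i$. Given $(u_i,T_i)$, the remaining pointers and labels are independent and uniform, so the players can sample them privately. We thus have a protocol on $T_i$ with public coin $(R,u_i)$, and it is the same protocol for $\mathcal N$ and $\mathcal U$.

We show by induction that $Z_i=(R,u_i,\Pi_0,\dots,\Pi_i)$ is nearly independent of $T_i$ under $\mathcal N$. For $i=0$, this is hypothesis 1.

Suppose that Alice sends $\Pi_{i+1}$. Let $\mathsf K$ be its law given $(A_i,Z_i)$, and $\bar{\mathsf K}$ its law given $Z_i$. By the chain rule,
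$$
\mathbb E\log\frac{\mathsf K(\Pi_{i+1})}{\bar{\mathsf K}(\Pi_{i+1})}=I(A_i;\Pi_{i+1}\mid Z_i)\le I(T_i;\Pi\mid R,u_i)\le I_0.
$$
The negative part of this logarithm has expectation at most $1$. With $\gamma=\sqrt{(I_0+1)b}=o(b)$, the logarithm therefore exceeds $\gamma$ with probability at most $(I_0+1)/\gamma=o(1)$.

In that event, replace the message by a new symbol $\bot$. Also send $\bot$ on pairs $(A_i,Z_i)$ of probability zero. The new message $\Pi'$ has conditional law at most $2^{\gamma+1}$ times $(\bar{\mathsf K}+\delta_\bot)/2$, a law that depends only on $Z_i$. Next, make $T_i$ and $Z_i$ exactly independent, keeping their marginals and this rule for $\Pi'$. The two changes alter the joint law by $o(1)$.

Work in the modified law. Let $\tau=(\tau^A,\tau^B)$ be the players' pointers in the first two layers of $T_i$. For each node $u$ at depth two in $T_i$, let $A[u]$ be Alice's half of its subtree. These halves are independent given $(Z_i,\tau^A)$, so
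$$
\sum_uI(A[u];\Pi'\mid Z_i,\tau^A)\le I(A_i;\Pi'\mid Z_i,\tau^A)\le\gamma+1.
$$
The variable $\tau^B$ is independent of $(A_i,Z_i,\Pi')$. Given $\tau^A$, it leads to each $u$ with probability at most $1/b$. Hence
$$
I(A_{i+1};\Pi'\mid Z_i,\tau)\le(\gamma+1)/b=o(1).
$$
Given $(A_{i+1},Z_i,\tau)$, the half $B_{i+1}$ is independent of $\Pi'$. Also, $T_{i+1}$ is independent of $(Z_i,\tau)$. Therefore $I(T_{i+1};Z_i,\tau,\Pi')=o(1)$. Pinsker's inequality and a return to the original law complete the step.

If Bob sends the message, exchange the roles. Given $\tau^B$, each $u$ is again reached with probability at most $1/b$.

Finally, apply Lemma 3(b) to $T_q$, which has depth $1$. Under both $\mathcal N$ and $\mathcal U$, the variable $Z_q$ is nearly independent of $T_q$, and its two laws are close. The root pointer of $T_q$ is uniform under both laws. Under $\mathcal U$, the two labels it reaches are uniform and independent of it. The claim follows. ∎

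To each tree $T_f$, attach a variable $W_f$ consisting of a fresh fair coin and the half, $A_f$ or $B_f$, that the coin selects.

**Lemma 5.** *Let $(T_f)$ be independent trees of law $\mathcal N$, independent of a variable $E$. Let $\Pi$ be any variable of at most $H$ bits, with the coins of $W=(W_f)$ independent of $((T_f),E,\Pi)$. Let $\Omega$ be independent of all these variables. Let $e=e(E,\Omega)$ be an index with $\Pr(e=f\mid E)\le\eta$ for all $f$, and put $R=(E,\Omega,(W_f)_{f\ne e})$. Then $T_e\sim\mathcal N$ is independent of $R$, and*
$$
I(A_e;\Pi\mid B_e,R)+I(B_e;\Pi\mid A_e,R)\le2\eta H.
$$

*Proof.* The first claim follows by conditioning on $(E,\Omega)$. For the second, fix $E$. The trees are independent given $W$, so $\sum_fI(T_f;\Pi\mid W)\le H$. Averaging over the coin of $W_f$ gives
$$
2I(T_f;\Pi\mid W)=I(A_f;\Pi\mid B_f,W_{-f})+I(B_f;\Pi\mid A_f,W_{-f}).
$$
Average over $e$, and then over $E$. ∎

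*Proof of Proposition 4.* For $0\le\ell\le L$, let $\mathcal H_\ell$ be the law in which levels $1,\dots,\ell$ are drawn as in Section IV-A and all later trees are independent with law $\mathcal N$. An independent uniform $J_{\ell+1}$ still defines $e_{\ell+1}$. The true law is $\mathcal H_L$.

We use the following notation.

- $\chi_\ell$ is the pair of labels reached in $T_{e_\ell}$.
- $G_\ell$ consists of $J_\ell$, the leaf reached in $T_{e_\ell}$, and the variables $W_f$ of the other trees of level $\ell$.
- $O_\ell=(G_1,\chi_1,\dots,G_{\ell-1},\chi_{\ell-1},G_\ell)$, with $O_0$ and $\chi_0$ empty.
- $T_{>\ell}$ denotes the trees of the later levels, and $\Pi^\ell$ the first $\ell q$ messages.

We prove the following by induction on $\ell\ge1$.

> $(\mathrm C_\ell)$ The law of $(O_\ell,T_{>\ell},\Pi^\ell,\chi_\ell)$ under $\mathcal H_\ell$ is close to the product of the law of $(O_\ell,T_{>\ell},\Pi^\ell)$ under $\mathcal H_{\ell-1}$ and the uniform law on $V^2$.

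Put $T=T_{e_\ell}$ and
$$
R=\big(O_{\ell-1},\chi_{\ell-1},T_{>\ell},J_\ell,(W_f)_{f\text{ of level }\ell,\ f\ne e_\ell}\big).
$$
The joint law of $R$ and the trees other than $T$ is the same under $\mathcal H_{\ell-1}$ and $\mathcal H_\ell$. The tree $T$ is independent of them, with law $\mathcal N$ and $\mathcal U$ respectively.

Given $R$, the other trees are independent, and each has independent halves. Indeed, either a half is fixed, or the tree is uniform conditioned on its reached leaf and the labels there, which is a product condition. The players can thus sample these trees privately. So $\Pi^\ell$ is the transcript of a protocol on $T$ with public coin $R$. Statement $(\mathrm C_\ell)$ is the conclusion of Lemma 4 for the prefix $\Pi^{\ell-1}$. We check its two hypotheses under $\mathcal H_{\ell-1}$.

For hypothesis 2, apply Lemma 5 to level $\ell$, with $E=(O_{\ell-1},\chi_{\ell-1},T_{>\ell})$, $\Omega=J_\ell$ and $\eta=1/M$. This gives
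$$
I(T;\Pi^\ell\mid R)\le I(A;B)+I(A;\Pi^\ell\mid B,R)+I(B;\Pi^\ell\mid A,R)\le\log b+\frac{2LqS}M=o(b).
$$

Hypothesis 1 is trivial for $\ell=1$. For $\ell\ge2$, the tuple $(R,\Pi^{\ell-1},T)$ is a function of the tuple in $(\mathrm C_{\ell-1})$ and of fresh coins. We may therefore work in the product law given by $(\mathrm C_{\ell-1})$.

In that law, $\Omega=(\chi_{\ell-1},J_\ell)$ is uniform and independent of $E=(O_{\ell-1},T_{>\ell})$, the trees of level $\ell$ and $\Pi^{\ell-1}$ taken together. The difference of two independent uniform labels takes each value with probability at most $1/b$. Lemma 5 thus applies with $\eta=1/(bM)$, and its bound is $2LqS/(bM)=o(1)$. Lemma 3(a), with $Z=(R,\Pi^{\ell-1})$, gives hypothesis 1.

By $(\mathrm C_L)$, the whole transcript is nearly independent of $\chi_L$. It predicts $d_L$ with probability at most $1/b+o(1)$. ∎

### B. Proof of Proposition 5

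Let $\Lambda=n^3$. The *mirror* $\bar T$ of a tree is obtained by negating all letters in the node names and all pointers, while keeping the labels. It reaches the leaf $-z^*$ and has the same value. Each player can mirror their own half.

We first encode one tree. Padding to control a rank is familiar from lower bounds for selection [19]. Here the sums must be controlled as well.

**Lemma 6.** *There is an even integer $\nu\le4(2b)^h$ with the following property. Let $\varepsilon>0$, $1\le k\le n$ and $\omega=\varepsilon\Lambda^{2h+1}$. There is $\Gamma\in[0,2\omega]$, and for every tree $T$ there are a number $p(T)=-p(\bar T)$ and a list $\mathcal E(T)$ of $\nu$ numbers, such that:*

1. *each position of the list belongs to a fixed player and depends only on that player's half;*
2. *the numbers lie in $[-2\omega,2\omega]$ and sum to zero;*
3. *half of them are at least $p(T)+\varepsilon\Lambda/2$, and the others are at most $p(T)-\varepsilon\Lambda/2$;*
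4. *the upper half sums to $\Gamma+k\big(p(T)+\varepsilon\operatorname{val}(T)\big)$.*

*Proof.* Put $\omega_i=\varepsilon\Lambda^{2(h-i)+1}$ and $\eta_i=\omega_i/\Lambda$. The root has center $0$. If a node $u$ of depth $i$ has center $p_u$, its child $uv$ has center $p_u+v\eta_i$. Set $p(T)=p_{z^*}$, so that $p(\bar T)=-p(T)$.

For each node $u$ of depth $i$, we build $\nu_i$ numbers with mean $p_u$, all within $2\omega_i$ of $p_u$. Let $z$ be the leaf reached from $u$. Half of the numbers will lie on each side of $p_z$, at distance at least $\omega_h/2$. The upper half will sum to
$$
\frac{\nu_i}2p_u+\Gamma_i+k(p_z-p_u)+k\varepsilon(\alpha(z)-\beta(z)), \tag{4}
$$
where $\Gamma_i\in[0,2\omega_i]$ depends neither on the tree nor on $u$.

At a leaf $z$, Alice contributes $p_z\pm(\omega_h+k\varepsilon\alpha(z))$ and Bob contributes $p_z\pm(\omega_h-k\varepsilon\beta(z))$. The requirements hold with $\nu_h=4$ and $\Gamma_h=2\omega_h$.

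At an internal node $u$ with pointer $v$, concatenate the lists of the $b$ children. There are $b-1$ integers $v'\notin V$ with $|v'-v|<b$. For each of them, the owner of the pointer adds $\nu_{i+1}$ copies of $p_u+v'\eta_i$. The child $uv$ is now the middle one of $2b-1$ equally spaced groups of equal size.

Put $\nu_i=(2b-1)\nu_{i+1}+2\le2b\nu_{i+1}$. The owner also adds the two numbers $p_u+\omega_i+\xi$ and $p_u-\omega_i+\xi'$, where
$$
\xi=(k-\nu_i/2+1)v\eta_i,\qquad \xi'=-\xi-(\nu_i-2)v\eta_i.
$$
We have $|\xi|,|\xi'|\le nb\eta_i\le\omega_i/4$. The groups have radius at most $2\omega_{i+1}$ and spacing $\eta_i=\Lambda\omega_{i+1}$, and they all lie within $\omega_i/4$ of $p_u$. This gives the requirements on range and separation. The choice of $\xi'$ gives mean $p_u$.

The upper half consists of the upper half of the child $uv$, the $b-1$ higher groups, and the first of the two extra numbers. Adding them, the choice of $\xi$ yields (4) with
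$$
\Gamma_i=\Gamma_{i+1}+\nu_{i+1}\eta_i\frac{b(b-1)}2+\omega_i\le2\omega_i.
$$
Take the list of the root. ∎

*Proof of Proposition 5.* We build reference columns whose clipping levels are known, and then insert the trees.

*Scales.* Put $\sigma_0=1$ and, for $1\le\ell\le L$,
$$
\zeta_\ell=\sigma_{\ell-1}/\Lambda,\qquad\varepsilon_\ell=\zeta_\ell\Lambda^{-2h-2},\qquad\sigma_\ell=\varepsilon_\ell/M.
$$
For a word $c=(a_1,\dots,a_i)$ over $D$, let $s_c=\sum_{l\le i}a_l\sigma_l$. Distinct words of length $i$ have positions at least $\sigma_i/2$ apart. Extending a word of length $\ell-1$ moves its position by at most $2b\sigma_\ell$.

*Reference columns.* Let $\kappa=\nu/2+1$. The *jumps* of level $\ell\ge1$ are the points $s_c\pm\zeta_\ell$, for $c\in D^{\ell-1}$. We add a level $0$ without jumps. For $s\in[-1,1]$, define
$$
k_\ell(s)=1+\kappa\,\#\{\text{jumps of level $\ell$ that are at most }s\}.
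$$
Then $k_\ell\le1+(\nu+2)(2b)^{L-1}\le6(2b)^{4q}\le n/2$. Set
$$
t(s)=\int_{-1}^s\Big(\sum_{\ell=0}^L\frac1{k_\ell(x)}\Big)^{-1}dx,\qquad\varphi_\ell(s)=3-\int_{-1}^s\frac{t'(x)}{k_\ell(x)}\,dx.
$$
These piecewise affine functions satisfy
$$
\sum_{\ell=0}^L\varphi_\ell(s)=3L+2-s,\qquad t'\ge\frac1{L+1},\qquad\frac1{n(L+1)}\le-\varphi_\ell'\le1. \tag{5}
$$

The reference column of level $\ell$ has one entry $3$, and $\kappa$ entries $\varphi_\ell(x)$ for each jump $x$ of the level. Its function $g$ satisfies
$$
g(\varphi_\ell(s))=t(s), \tag{6}
$$
because both sides vanish at $s=-1$ and have the same derivative between jumps.

*Inserting the trees.* Fix $\ell\ge1$ and $j\le M$, and start from the reference column of level $\ell$. For $c\in D^{\ell-1}$, let $x_c=\varphi_\ell(s_c)$. The jumps $s_c\pm\zeta_\ell$ contribute $\kappa$ entries $x_c+u^+$ and $\kappa$ entries $x_c-u^-$, for some $u^\pm>0$.

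Apply Lemma 6 with $\varepsilon=\varepsilon_\ell$ and $k=k_\ell(s_c)$. Then $\omega=\zeta_\ell/\Lambda$, and (5) gives $4\omega\le u^\pm\le\zeta_\ell$. Replace these $2\kappa$ entries by
$$
x_c+\mathcal E(T_{c,j}),\qquad x_c+\kappa u^+-\Gamma,\qquad x_c-\kappa u^-+\Gamma.
$$
Their number and sum are unchanged. The last two lie above and below the list, respectively. The sum of the upper $\kappa$ entries changes by exactly
$$
k\big(p(T_{c,j})+\varepsilon_\ell\operatorname{val}(T_{c,j})\big). \tag{7}
$$

All new entries are within $n\zeta_\ell$ of $x_c$. Distinct centers are at least $n^2\zeta_\ell/(2L+2)$ apart, and at least that far from $0$ and $3$. For large $n$, the groups therefore remain disjoint, ordered, and inside $(0,3)$.

Doing this for every $c$ produces one column. Produce a second column in the same way from the mirrors $\bar T_{c,j}$. This gives $2M$ columns for each level $\ell\ge1$. Put $2M$ reference columns of level $0$ in front of them, and fill the remaining columns with zeros.

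Each column has at most $n/2$ nonzero entries, and each of these is known in advance or depends on one fixed player. Put the entry $3$ in the first row. Put the other fixed entries and Alice's entries in the upper half, and Bob's in the lower half, padding with zeros. Take $C=2M(3L+2)$.

*The projection.* Let $s^*=s_{c_L}$. Consider a column of level $\ell\ge1$, put $c=c_{\ell-1}$, and let $T$ be the tree or mirror inserted at $c$. We claim that the clipping level of this column at $t(s^*)$ is
$$
x=\varphi_\ell(s^*)+p(T)+\varepsilon_\ell\operatorname{val}(T). \tag{8}
$$

We have $|s^*-s_c|\le2b\sigma_\ell<\zeta_\ell$, so $k_\ell(s^*)=k_\ell(s_c)=k$. Moreover,
$$
|x-x_c-p(T)|\le3b\varepsilon_\ell<\varepsilon_\ell\Lambda/2.
$$
Thus $x$ separates the upper and lower halves of group $c$, and exactly $k$ entries exceed it. Their sum differs by (7) from that of the $k$ reference entries above $\varphi_\ell(s^*)$. By (6), the new column has $g(x)=t(s^*)$. Since $x>0$, this proves (8). In level $0$, the clipping level is $\varphi_0(s^*)=3-t(s^*)$.

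Now sum over the columns. The terms $p(T)$ cancel between mirrors. By (2), (5) and $\varepsilon_\ell=M\sigma_\ell$,
$$
\Phi(t(s^*))=2M(3L+2-s^*)+2\sum_{\ell=1}^L\varepsilon_\ell d_\ell=C.
$$
Lemma 1 gives $\theta=t(s^*)$ and $P(Y)_{1,1}=3-t(s_{c_L})$. Distinct words $c_L$ give values at least $\sigma_L/(2L+2)$ apart.

*Rounding.* Multiply $Y$ and $C$ by
$$
Q=\big\lceil(4L+4)(2+\sqrt{nm})/\sigma_L\big\rceil,
$$
and let the players round their own entries to the nearest integer. Projection is nonexpansive, so rounding changes entry $(1,1)$ of the projection by at most $\sqrt{nm}/2$. Even with a further error of $1$, the total error is less than half the distance between the scaled values of distinct words. Hence $c_L$ is determined.

Finally, $\sigma_L=(M\Lambda^{2h+3})^{-L}$, so $\log Q=O(q^2\log(nm))$. The entries are at most $3Q$ and the radius is $2M(3L+2)Q$. ∎
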